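# The Price of Asynchrony in Real-Time Peer-to-Peer Electricity Markets with Frozen Trades

Claude

*Autonomous unpublished manuscript*

***Abstract*—In an asynchronous peer-to-peer (P2P) electricity market, a bilateral trade stays frozen while either party is idle. We ask how much welfare this rule costs when the negotiation mechanism is chosen optimally. The price of asynchrony is the minimax ratio of dynamic regret to the path variation of the optimal dispatch, including the initial deviation. Costs are strictly convex and Lipschitz, sales and purchases are capped, and agents may be inflexible. Suppose that each of $N$ agents is independently active with probability $p<1$. We prove that the price lies between $p^{-\ell}-1$ and $O(p^{-\ell}\log N/(1-p))$, where $\ell$ is the largest number of agents on an induced path or cycle of the trading graph. The upper bound uses a coordinator, and its logarithm cannot be removed. For fully connected markets we find the price exactly: it is $p^{-4}-1$ once there are two sellers and two other buyers, and an auction with one broadcast round per period attains it. Both results extend to activity that is correlated across agents. We also show that bounded delay on every link does not suffice for sublinear regret.**

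***Index Terms*—Real-time P2P markets, asynchronous negotiation, dynamic regret, induced paths, chordless cycles.**

## NOMENCLATURE

| | |
|---|---|
| $\Omega$, $N$, $A_t$ | Set of agents, its size, and the agents active in period $t$. |
| $G$, $H$ | Communication graph and trading graph. |
| $E_{nm}$, $y_n$ | Bilateral trade and net power. |
| $a_n$, $b_n$, $I_{n,t}$ | Sales rating, purchase rating and operating range. |
| $NC_{n,t}$, $S$ | Net cost and its Lipschitz constant. |
| $R(T)$, $D_T$, $V_T$ | Regret, tracking error and path variation. |
| $\ell$, $\kappa$ | Largest size and smallest activity probability of a chain. |
| $\Pi$ | Price of asynchrony. |

## I. INTRODUCTION

A real-time P2P market has only minutes to clear and cannot wait for its slowest participant. Guo *et al.* [1] therefore let the active agents renegotiate among themselves, while every trade with an idle agent keeps its previous value. They propose an online consensus ADMM for this market. Assuming bounded path variation and bounded delay on every link, they state an $O(\sqrt T)$ regret bound over $T$ periods.

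Freezing a trade delays information, but it also restricts which dispatches can be reached. A firm load can switch supplier only if it is active together with both suppliers. In a sparse network, one adjustment may need a long line of agents to be active at once. We ask: *which groups must be active together, and how much regret is unavoidable when they are not?*

Earlier analyses, compared in Table I, do not address this restriction. Online primal-dual dispatch [2] permits constraint violations whose total grows sublinearly. Regret linear in the path variation is known for centralized, smooth, strongly convex problems [3]. Random coordinate descent preserves a balance constraint [4] and tracks a moving optimum [5], but the tracking result assumes smooth, strongly convex costs without operating limits. The recent method in [6] handles changing membership with quadratic costs and an inner consensus loop. The asynchronous P2P algorithm in [7] converges almost surely on a fixed multi-period problem. We know of no lower bound for markets with frozen trades.

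**TABLE I: Guarantees for dispatch with changing costs or participation**

| Method | Setting | Guarantee |
|---|---|---|
| Online ADMM [1] | frozen trades, bounded link delay | stated $O(\sqrt T)$ regret (see Section V-A) |
| Primal-dual [2] | violations allowed | sublinear regret and violation under slow variation |
| Coordinate descent [5] | random pairs, no limits | tracking error depending on the condition number |
| Operator splitting [7] | fixed problem | almost sure convergence |
| Section III-A | frozen trades, complete graph | regret linear in $V_T$, optimal constant |
| Section III-B | frozen trades, any graph, coordinator | regret linear in $V_T$, optimal up to $O(\log N)$ for fixed $p$ |

The size of the groups needed to reach efficiency is a classical static question in exchange economies [8], power networks [9] and automated negotiation [10]. The closest structural result comes from algebraic statistics: moves on chordless cycles form the minimal set connecting two-way tables with fixed margins and structural zeros [11], [12]. We borrow the idea of splitting a move along a chord. In our setting the margins also move, the available groups are random, and the time spent waiting is what must be bounded.

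Under the assumptions summarized in the abstract, the contributions are the following.

- On every network, the price of asynchrony is governed by the induced paths and cycles of the trading graph. For a fixed common active rate, our bounds differ by $O(\log N)$, and examples attain the order of each.
- On the complete graph, which is the network simulated in [1], we determine the price exactly for every joint distribution of activity that is i.i.d. over periods. A one-round auction attains it, with exact balance and no step size or curvature parameter.
- Bounded link delay can leave linear regret. Adding links can raise the price exponentially, and so can a refusal to make welfare-neutral trades.

Section II sets up the model and Section III describes the two mechanisms. Section IV states their guarantees, Section V works out examples, and Section VI discusses limitations. The main proofs are in the appendices.

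## II. REAL-TIME P2P MARKET MODEL WITH FROZEN TRADES

### A. Bilateral Trading

A market is a graph $G$ on a set $\Omega$ of $N$ producers, consumers and prosumers. Agent $n$ has ratings $a_n,b_n\ge0$, with $b_n=0$ for a producer and $a_n=0$ for a consumer. Write $[z]^\pm=\max\{\pm z,0\}$. A *book* is an array of trades, zero off the links of $G$, such that

$$E_{nm}=-E_{mn},\qquad \sum_m[E_{nm}]^+\le a_n,\qquad \sum_m[E_{nm}]^-\le b_n. \tag{1}$$

Positive entries are sales, and the net power of $n$ is $y_n=\sum_mE_{nm}$. For producers and consumers, (1) gives the sign constraints of [1]. For prosumers we cap total sales and total purchases, whereas [1] caps each trade separately.

In period $t$, agent $n$ has a net cost $NC_{n,t}$ on $[-b_n,a_n]$ and a closed operating interval $I_{n,t}\subseteq[-b_n,a_n]$. The optimal dispatch $y_t^*$ minimizes $\sum_nNC_{n,t}(y_n)$ over books with $y_n\in I_{n,t}$ for all $n$. An *instance* consists of the ratings, costs, ranges and an initial book, such as a day-ahead schedule. We put $y_0^*=y_0$.

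### B. Asynchronous Renegotiation

A mechanism chooses a book in each period, possibly at random, using the data and active sets revealed so far. It must obey

$$E_{nm,t}=E_{nm,t-1}\quad\text{unless } n,m\in A_t, \tag{2}$$

$$y_{n,t}\in J_{n,t}:=\operatorname{conv}\big(I_{n,t}\cup\{y_{n,t-1}\}\big). \tag{3}$$

Rule (2) is the freezing rule of [1]. With constant ranges and a feasible start, (3) is the usual hard limit. If the range of an idle agent moves, a violation may be unavoidable, and (3) forbids making it worse. Define

$$R(T)=\sum_{t=1}^T\sum_n\big(NC_{n,t}(y_{n,t})-NC_{n,t}(y^*_{n,t})\big),\qquad D_T=\sum_{t=1}^T\|y_t-y_t^*\|_1,$$

and $V_T=\sum_{t=1}^T\Delta_t$, where $\Delta_t=\|y_t^*-y_{t-1}^*\|_1$.

### C. The Trading Graph and Its Chains

Each producer or prosumer $n$ owns a *selling side* $n^{\rm s}$. Each consumer or prosumer $n$ owns a *buying side* $n^{\rm b}$. The bipartite *trading graph* $H$ joins $n^{\rm s}$ to $m^{\rm b}$ if $nm$ is a link or $n=m$. Without prosumers, $H$ consists of the producer-consumer links of $G$.

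A *flow* $x$ is a nonnegative weighting of the edges of $H$. Let $\sigma(v)$ be the total weight at side $v$, with missing sides and edges counted as zero. If $\sigma(n^{\rm s})\le a_n$ and $\sigma(n^{\rm b})\le b_n$ for all $n$, then $E_{nm}=x(n^{\rm s}m^{\rm b})-x(m^{\rm s}n^{\rm b})$ is a book with $y_n=\sigma(n^{\rm s})-\sigma(n^{\rm b})$.

Conversely, every book has a *canonical flow*. It puts $[E_{nm}]^+$ on $n^{\rm s}m^{\rm b}$ for $m\ne n$, and the smaller of the two slacks in (1) on $n^{\rm s}n^{\rm b}$. This gives

$$\sigma(n^{\rm s})=\min\{a_n,\,b_n+y_n\},\qquad \sigma(n^{\rm b})=\min\{b_n,\,a_n-y_n\}. \tag{4}$$

A path or cycle is *induced* if it has no chord, that is, no further edge between its vertices.

**Definition 1.** A *chain* is the set of owners of the vertices of an induced path or induced cycle of $H$, provided that it contains at least two agents. The largest size of a chain is $\ell$.

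An agent in no chain can never trade, so we assume that there is no such agent.

## III. ASYNCHRONOUS NEGOTIATION MECHANISMS

### A. One-Round Auction for Fully Connected Markets

Let $G$ be complete. We drop the index $t$ and write $E,y$ for the previous book. Put $g_n=NC_n+2S\operatorname{dist}(\cdot,I_n)$ on $J_n$, where $S$ bounds the marginal costs.

- **Bidding:** Each active agent broadcasts its ratings, its trades and a convex bid function $h_n$.
- **Clearing:** Let $f_n^\pm=\sum_{m\notin A}[E_{nm}]^\pm$ be the frozen sales and purchases of $n$. Put $U_n=[f_n^+-b_n,\ a_n-f_n^-]$, which contains $y_n$. Using a common tie-breaking rule, every active agent computes a solution $y'$ of

$$\min\sum_{n\in A}h_n(z_n)\quad\text{s.t.}\quad z_n\in U_n\cap\operatorname{dom}h_n,\quad\sum_{n\in A}z_n=\sum_{n\in A}y_n. \tag{5}$$

- **Trade Updates:** The numbers $w_n=y_n'-f_n^++f_n^-$ sum to zero over $A$. With $W=\sum_{n\in A}[w_n]^+$, the trades between active agents become

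$$E'_{nm}=\big([w_n]^+[w_m]^--[w_n]^-[w_m]^+\big)/W, \tag{6}$$

or zero if $W=0$.

Since $y_n'\in U_n$, we have $f_n^++[w_n]^+\le a_n$ and $f_n^-+[w_n]^-\le b_n$. The result is therefore a book satisfying (2). We use three bid formats. All have domain inside $J_n$, so (3) also holds.

A *full bid* is $h_n=g_n$. For the other two, put $L=\max_n(a_n+b_n)$, $K=\lceil\log_2(NT)\rceil$ and $\delta=2^{-K}L$.

A *ladder bid* is piecewise linear. Its breakpoints are $y_n$ and those points $y_n\pm2^j\delta$, $0\le j<K$, that lie in $J_n$, and its domain is their convex hull. On each piece, its slope is the derivative of $g_n$ at the end farther from $y_n$, taken from inside the piece.

A *single-size bid* is built in the same way from one value of $j$, drawn uniformly and independently by each agent in each period. It consists of one quantity and at most two prices.

### B. Swap Mechanism for General Networks

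On a general graph, a coordinator runs the market in consecutive epochs. An epoch that begins in period $s$ proceeds as follows.

- **Collection:** The book is left unchanged until every agent has been active once and has reported its trades and its data for period $s$.
- **Planning:** Let $x$ be the canonical flow of the current book, and $x^*$ that of a book with net powers $y_s^*$. To *push* $w$ along a directed edge means to add $w$ to its flow if it leaves a selling side, and to subtract $w$ otherwise. Decompose $x^*-x$ into pushes along simple paths and cycles, each edge being used in one direction only. Discard the cycles. Each path $v_0\dots v_r$, with its weight $w$, is a *job*.
- **Execution:** In each following period, every open job selects *tasks* as described below. A task is carried out if all owners of its vertices are active. The epoch ends when no job is open.

If the path of a job is induced, its only task is to *close* it. The coordinator pushes along the path the largest amount, at most $w$, that respects (3). Any remainder is dropped. Closings in the same period are processed one after another.

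Otherwise the path is divided into windows. If $r<2\ell$, the whole path is one window. If $r\ge2\ell$, take $\lfloor r/(2\ell)\rfloor$ edge-disjoint windows of $2\ell$ consecutive edges. An induced path has at most $2\ell$ vertices, so every window has a chord.

In each window choose a chord $v_iv_j$, $i<j$, with $j-i$ minimal. Then $v_i,\dots,v_j$ form an induced cycle, and the task on this cycle is a *swap*:

1. If $v_j$ is a selling side, push $w$ around $v_i\to\dots\to v_j\to v_i$. Otherwise leave the flow unchanged.
2. In the job, replace the segment $v_i\dots v_j$ by the single edge $v_i\to v_j$.

A swap changes no net power. It shortens the path on which agents will later have to be active together.

## IV. MARKET ANALYSIS

### A. Regret Analysis

**Assumption 1.**

*(a) Each $NC_{n,t}$ is strictly convex and $S$-Lipschitz. In each period some book meets all operating ranges.*

*(b) The instance is fixed before the market runs.*

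*(c) The sets $A_1,A_2,\dots$ are independent and identically distributed.*

Part (a) makes $y_t^*$ unique and requires neither smoothness nor a lower bound on curvature. It gives $R(T)\le SD_T$. The total violation of the operating ranges is also at most $D_T$. Part (c) allows arbitrary correlation between agents within a period. If agents are independently active with the same probability $p$, we speak of a *common rate*.

The *price of asynchrony* $\Pi$ of a market and an activity distribution is the infimum of the constants $c$ for which some mechanism guarantees $\mathbb ER(T)\le cSV_T$ for all instances and all $T$. With minima taken over all chains, put

$$p(Q)=\Pr(Q\subseteq A_t),\qquad\kappa=\min_Qp(Q),\qquad\gamma=\min_Q\frac{|Q|\,p(Q)}{\ell}.$$

**Theorem 1.** *Let Assumption 1 hold. If $\kappa=0$, then $\Pi=\infty$. Otherwise*

$$\frac1\kappa-1\;\le\;\Pi\;\le\;\frac{100(1+\ln N)}{\gamma}\;\le\;\frac{50\,\ell\,(1+\ln N)}{\kappa}. \tag{7}$$

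*For a common rate $0<p<1$,*

$$p^{-\ell}-1\;\le\;\Pi\;\le\;\frac{100(1+\ln N)}{1-p}\,p^{-\ell}. \tag{8}$$

*The coordinated swap mechanism achieves the upper bounds in the stronger form $\mathbb ED_T\le100(1+\ln N)V_T/\gamma$.*

*Proof.* Appendix A gives the lower bounds and Appendix B the upper bounds. □

The lower bound uses constant costs and ranges, and agents whose net power is fixed. It holds even for a mechanism that knows the whole instance in advance.

**Theorem 2.** *Let Assumption 1 hold, let $G$ be complete and let $\kappa>0$. Then $\Pi=1/\kappa-1$. The one-round auction satisfies*

$$\mathbb ED_T\le\begin{cases}(1/\kappa-1)\,V_T&\text{with full bids,}\\ (2/\kappa-1)\,V_T+2L&\text{with ladder bids,}\\ (2K^2/\kappa-1)\,V_T+2L&\text{with single-size bids.}\end{cases} \tag{9}$$

*In particular, $\Pi=p^{-4}-1$ for a common rate $p$ if two agents can sell and two others can buy.*

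*Proof.* Appendix C proves (9), and Theorem 1 supplies the lower bound. Here $H$ is complete bipartite, so its induced paths have at most three vertices and its induced cycles have four. This gives the last statement. □

At $p=0.9$ the exact price is about $0.52$, whatever the size of the market. Assumptions 1(c) and 1(e) of [1] bound $V_T$. Under them, the first two bounds in (9) do not grow with $T$.

Chains also decide what is possible under deterministic delays.

**Theorem 3.** *Let Assumption 1(a) hold, and let the active sets follow a deterministic schedule.*

*(i) If every chain is fully active at least once in every $\tau$ consecutive periods, a coordinated mechanism achieves $D_T\le48\,\tau\ell\,(1+\ln N)V_T$.*

*(ii) If some chain is never fully active, there is an instance with $V_T=2$ on which every mechanism has $R(T)\ge ST$.*

*Proof.* See Appendix B for (i) and Appendix A for (ii). □

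For a periodic schedule, exactly one of these cases occurs.

### B. Economic Properties of the Auction

Let $\mu$ be a multiplier of the balance constraint in (5), and pay each active agent $\mu(y_n'-y_n)$ for its adjustment.

*1) Revenue adequacy:* These payments sum to zero in every period.

*2) Cost recovery:* Each bid format satisfies $h_n(z)-h_n(y_n)\ge g_n(z)-g_n(y_n)$. Moreover, $y_n'$ minimizes $h_n(z)-\mu z$ over an interval containing $y_n$. Hence $\mu(y_n'-y_n)\ge g_n(y_n')-g_n(y_n)$. An agent that starts the period within its range never loses from the adjustment.

*3) Incentives:* As in [1], agents are non-strategic, and incentive compatibility is not claimed.

## V. ANALYTICAL CASE STUDIES

### A. Bounded Link Delay Is Not Enough

Link two producers of unit capacity to a consumer with a fixed unit demand. All three are active in period 1. Afterwards the consumer is always active and the producers alternate. Every link is active every second period, so Assumption 1(g) of [1] holds with $\tau=2$.

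From period 2 on, one of the consumer's two purchases is always frozen and their sum is fixed. Neither can change again. Suppose that the costs from period 2 on assign the whole demand to the producer with the smaller expected share. Then the optimum moves at most once after period 1, and the regret is linear.

The conditions that [1] places on costs and delays therefore cannot give sublinear regret to any mechanism whose delivered trades are feasible and obey (2). For such trades, Theorem 1 of [1] needs an additional hypothesis.

### B. The Value of Welfare-Neutral Trades

Take producers $u_1,\dots,u_k$ and consumers $c_1,\dots,c_k$, with $k\ge2$. Link $u_i$ to $c_j$ when $j\le i$. Any two disjoint edges are joined by a third edge, so $\ell=4$, as in the complete market.

**Proposition 1.** *Under Assumption 1 with a fixed common rate $0<p<1$, this market has $\Pi=\Theta(\log N)$. A mechanism that changes the book only when this strictly lowers the current total cost cannot guarantee a constant below $p^{-N}-1$.*

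*Proof.* The upper bound is (8). For the lower bounds, let $u_{i+1}$ initially sell one unit to $c_i$ for each $i<k$, and fix the net powers of these agents. Give $u_1$ the range $[0,1]$ and $c_k$ the range $[-1,0]$. Assign them the costs of $q_0$ and $q_d$ in Appendix A. The optimum matches each $u_i$ with $c_i$, so $V_T=2$. Each period with $y_{u_1}=0$ adds regret arbitrarily close to $2S$.

The producers $u_1,\dots,u_i$ can sell only to $c_1,\dots,c_i$. While $u_{i+1}$ still sells one unit to $c_i$, they can sell at most $i-1$ units in total, which forces $y_{u_1}=0$.

Each of the $k-1$ disjoint pairs $\{u_{i+1},c_i\}$ must therefore have been active together before $y_{u_1}$ can rise. Their waiting times are independent and dominate exponential variables of rate $\nu=-\ln(1-p^2)$. The expected maximum is at least $(\ln k)/\nu$, so $\Pi\ge(\ln k)/\nu-1$.

If the first change of the book must lower the cost, it must alter all $k-1$ initial trades and also involve $u_1$ and $c_k$. This needs all $N$ agents, and an expected $p^{-N}-1$ periods pass before they are all active. □

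### C. The Impact of Topology

Let every link join a producer to a consumer, and fix a common rate $0<p<1$. A tree has $\ell$ equal to its diameter plus one. A $k\times k$ grid has an induced path that winds through alternate rows, so $\ell\ge N/2$ and the price is exponential in $N$.

Extra links can also be harmful. Link one producer to all $N/2$ consumers and one consumer to all $N/2$ producers. Then $\ell=4$ and $\Pi=O(\log N)$. Adding links that arrange the other agents in a path raises the price to at least $p^{-(N-2)}-1$.

## VI. CONCLUSION

The worst-case cost of freezing trades is set by how often the agents on an induced path or cycle are active together. In a fully connected market these groups have at most four members, and a one-round auction is exactly minimax optimal. On other networks, welfare-neutral swaps come within a logarithmic factor of the lower bound for a fixed common rate.

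The results have several limitations. The general mechanism needs a coordinator, and physical network constraints are not modeled. The hard instances contain inflexible agents, so markets in which everyone has ample flexibility may do better. Finally, $\Pi$ counts the initial deviation. If an additive $o(T)$ term is allowed, Remark 1 gives only the lower bound $p^{-(\ell-1)}-1$ in general.

## APPENDIX A: PROOF OF THE LOWER BOUNDS

Let $Q$ be a chain arising from an induced path $v_0\dots v_r$, or from an induced cycle with the additional edge $v_rv_0$. A chain of two agents also arises from a single edge, so we may assume that a cycle has at least three owners. Label a cycle so that $v_r$ is a selling side and $v_0$ is a buying side of another agent.

The two sides of a prosumer are adjacent in $H$, so they are consecutive if both occur. The owners therefore appear in an order $q_0,\dots,q_d$ without repetition.

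*The instance.* Give each side $v_i$ the rating 1 and every other side the rating 0. The initial flow is 1 on the edges $v_iv_{i+1}$, $0\le i<r$, for which $v_i$ is a buying side. The target flow is 1 on those for which $v_i$ is a selling side. Both flows vanish elsewhere and both define books. Passing from the first to the second raises $y_{q_0}$ by 1, lowers $y_{q_d}$ by 1 and changes no other net power.

Let each agent's range be the interval between its two net powers. Fix $0<\epsilon\le1/4$. Every agent has the cost $\epsilon Sz^2/2$, to which we add $-(1-\epsilon)Sz$ for $q_0$ and $(1-\epsilon)Sz$ for $q_d$.

Assumption 1(a) holds, the target is optimal, and $V_T=2$. By (3) all dispatches are feasible, so no period has negative regret. A period with the initial net powers has regret at least $2(1-2\epsilon)S$.

*No progress without all of $Q$.* Because the path or cycle is induced, only the links $q_iq_{i+1}$ can carry trades, together with $q_dq_0$ in the case of a cycle. On that last link only $q_d$ can sell, and the initial trade is zero.

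The net powers of $q_1,\dots,q_{d-1}$ are fixed. Hence all the differences $E_{q_iq_{i+1},t}-E_{q_iq_{i+1},0}$ equal one number $\xi_t$, and $y_{q_0,t}-y_{q_0,0}\le\xi_t$. If any agent of $Q$ is idle, one of these links is frozen, so $\xi_t=\xi_{t-1}$. The range of $q_0$ does not allow its net power to fall. All net powers thus keep their initial values until $Q$ is first fully active.

With $\epsilon=1/4$, this proves Theorem 3(ii). Under Assumption 1(c) it gives

$$\mathbb ER(T)\ge(1-2\epsilon)\,SV_T\sum_{t=1}^T(1-p(Q))^t .$$

Letting $T\to\infty$ and $\epsilon\to0$ yields $\Pi\ge1/p(Q)-1$, with $\Pi=\infty$ if $p(Q)=0$. For a common rate, $\kappa=p^\ell$. □

**Remark 1.** For a path, the shock can be repeated. In each period, exchange the two linear cost terms independently with probability $\eta$. The dispatch of period $t$ was fixed in the last period $s\le t$ in which $Q$ was fully active. The optima of periods $s$ and $t$ differ with probability $(1-(1-2\eta)^{t-s})/2$, independently of that dispatch.

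As $T\to\infty$ and then $\eta,\epsilon\to0$, the ratio $\mathbb ER(T)/(S\,\mathbb EV_T)$ is therefore at least the limiting mean of $t-s$, which is $1/p(Q)-1$. Here $\mathbb EV_T$ grows linearly in $T$. Deleting a vertex from an induced cycle leaves an induced path. For a common rate, a uniform bound $cSV_T+o(T)$ thus requires $c\ge p^{-(\ell-1)}-1$.

## APPENDIX B: ANALYSIS OF THE SWAP MECHANISM

We use the flow decomposition theorem [13, Thm. 3.5]. It states that a nonnegative flow on a digraph is a sum of flows on simple directed paths and cycles. Their number is at most the number of vertices plus the number of arcs. Each path runs from a vertex with positive net outflow to one with negative net outflow.

The graph $H$ has at most $2N$ vertices and $N^2$ edges. An epoch therefore starts with at most $2N^2$ jobs, which have at most $4N^3$ edges in total.

*Step 1: Feasibility.* The net outflows of $x^*-x$ at the two sides of $n$ sum to $y^*_{n,s}-y_{n,s-1}$. By the monotonicity in (4), they never have opposite signs. Each job thus leads from an agent whose net power must rise to a different agent whose net power must fall. The jobs that start or end at $n$ have total weight $|y^*_{n,s}-y_{n,s-1}|$. Swaps preserve the ends of a job, so the owners of every task form a chain.

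We maintain the following invariant: on every edge, the open jobs that traverse it from the buying side have total weight at most its current flow. It holds initially because $x^*\ge0$.

Whenever a task subtracts flow from an edge, it removes at least as much job weight from that edge. A swap adds a traversal from a buying side only if $v_j$ is a selling side. In that case it has just added $w$ to the flow on $v_iv_j$. The invariant is therefore preserved, and the flow stays nonnegative.

Swaps preserve every $\sigma(v)$. Closings move the values $\sigma(v)$ and the net powers monotonically toward their targets. Hence (1) holds throughout, and (2) and (3) hold by construction.

*Step 2: Length of an epoch.* We shorten paths in parallel, in the spirit of [14], and apply the multiplicative drift argument of [15].

A job with $r$ edges has at least $r/(4\ell)$ tasks. A swap on a cycle of $c\ge4$ vertices removes $c-2\ge c/2$ edges. A closing removes all $r\ge(r+1)/2$ edges. In either case, a task with chain $Q$ removes at least $|Q|/2$ edges with probability $p(Q)$, so at least $\ell\gamma/2$ edges in expectation.

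The total number of edges in open jobs therefore contracts in conditional expectation by the factor $1-\gamma/8$ per period. By Markov's inequality, the expected length of the execution stage is at most

$$\sum_{i\ge0}\min\{1,\,4N^3e^{-\gamma i/8}\}\le1+\frac8\gamma\big(1+\ln(4N^3)\big).$$

Each agent is active with probability at least $\kappa\ge\gamma$. The same calculation bounds the expected length of the collection stage by $1+(1+\ln N)/\gamma$. Since $\gamma\le1$, the expected remaining length of an epoch, given any history, is at most

$$M=25(1+\ln N)/\gamma.$$

*Step 3: Tracking error.* Let the epochs begin at $1=s_1<s_2<\cdots$, and put $s_0=0$. Define

$$W_j=\sum_{s_j<u\le s_{j+1}}\Delta_u,\qquad B_j=\|y_{s_j-1}-y^*_{s_j}\|_1 .$$

Attribute each amount dropped in epoch $j$ to an end agent whose constraint (3) stopped the push. Let $z_n$ be the total attributed to $n$.

Suppose that $z_n>0$ and that the net power of $n$ must rise. Just after the last such drop, in period $t$, its net power equals $\max J_{n,t}\ge y^*_{n,t}$. It is also at most $y^*_{n,s_j}-z_n$. Hence $z_n\le|y^*_{n,s_j}-y^*_{n,t}|$. The falling case is symmetric, and so $\sum_nz_n\le W_j$.

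The epoch ends at distance $2\sum_nz_n$ from $y^*_{s_j}$. Therefore $B_{j+1}\le3W_j$, which also holds for $j=0$. By the monotonicity in Step 1, for $s_j\le t<s_{j+1}$,

$$\|y_t-y_t^*\|_1\le B_j+\|y_t^*-y^*_{s_j}\|_1\le3W_{j-1}+\sum_{s_j<u\le t}\Delta_u. \tag{10}$$

Sum (10) over $t\le T$. A term $\Delta_u$ with $s_j<u\le s_{j+1}$ appears at most once for each period of epoch $j$ from $u$ onward, and at most three times for each period of epoch $j+1$. Each $\Delta_u$ is deterministic, so $\mathbb ED_T\le4MV_T$.

Since $|Q|\ge2$, we have $\gamma\ge2\kappa/\ell$, which completes (7). For a common rate and $1\le q\le\ell$,

$$qp^q\ge qp^\ell\big(1+(\ell-q)(1-p)\big)\ge(1-p)\,\ell\,p^\ell .$$

Hence $\gamma\ge(1-p)p^\ell$, which completes (8).

*Deterministic schedules.* Select tasks once every $\tau$ periods, and carry out each one when its chain is next fully active. Each block of $\tau$ periods removes at least a fraction $1/(4\ell)$ of the edges in open jobs. Collection takes at most $\tau$ periods. An epoch thus lasts at most $\tau(2+4\ell\ln(4N^3))\le12\tau\ell(1+\ln N)$ periods, and Step 3 gives Theorem 3(i). □

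## APPENDIX C: ANALYSIS OF THE ONE-ROUND AUCTION

Fix a period and condition on the past. Let $y$ be the previous dispatch, $y^*$ the current optimum and $e=y-y^*$. Put $y_n'=y_n$ for idle agents.

By (6), every balanced vector within the operating ranges comes from a book. So $y^*$ solves a convex problem with Lipschitz costs, interval constraints and one linear equation. There is therefore a price $\lambda$ such that each $y_n^*$ minimizes $NC_n(z)-\lambda z$ on $I_n$.

We may take $|\lambda|\le S$. Indeed, if $\lambda>S$, every $y_n^*$ is the upper end of its range and remains a minimizer at price $S$. The case $\lambda<-S$ is symmetric. Now $NC_n(z)-\lambda z$ is $2S$-Lipschitz, so $y_n^*$ is the unique minimizer of $g_n(z)-\lambda z$ on $J_n$.

*Step 1: Bids at price $\lambda$.* We claim that every minimizer of $h_n(z)-\lambda z$ lies between $y_n$ and $y_n^*$, at distance at least $\rho_n\chi_n$ from $y_n$. For full bids this holds with $\rho_n=|e_n|$ and $\chi_n=1$.

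For the other formats, suppose that $y_n^*\ge y_n$, the other case being symmetric. A piece whose far end is below $y_n^*$ has slope below $\lambda$. A piece whose far end is above $y_n^*$ has slope above $\lambda$. Every minimizer thus lies in $[y_n,y_n^*]$ and is at least as large as every breakpoint below $y_n^*$.

If $|e_n|>\delta$, some $j<K$ satisfies $|e_n|/2\le2^j\delta<|e_n|$. The claim follows with $\rho_n=\frac12[|e_n|-\delta]^+$. Here $\chi_n=1$ for ladder bids. For single-size bids, $\chi_n$ indicates that this $j$ was drawn, and we set $\chi_n=1$ when $\rho_n=0$.

*Step 2: Room left by the frozen trades.* If $n$ is active and $e_n>0$, its room to move down is

$$y_n-\min U_n=\Big(b_n-\sum_k[E_{nk}]^-\Big)+\sum_{k\in A}[E_{nk}]^+=(y_n+b_n)\,\theta_n,$$

where

$$\theta_n=\sum_k\pi_{nk}\mathbf 1\{n,k\in A\}. \tag{11}$$

The weights are $\pi_{nk}=[E_{nk}]^+/(y_n+b_n)$ for $k\ne n$, and $\pi_{nn}=(b_n-\sum_k[E_{nk}]^-)/(y_n+b_n)$. They are nonnegative, sum to one and do not depend on $A$. Since $y_n+b_n\ge e_n$, the room is at least $|e_n|\theta_n$.

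For $e_n<0$, exchange sales and purchases to define $\theta_n$ in the same way. Put $d_n=\rho_n\chi_n\theta_n$, and $d_n=0$ if $e_n=0$. Note that $d_n=0$ for idle agents. For active $n$, every minimizer of $h_n(z)-\lambda z$ on $U_n\cap\operatorname{dom}h_n$ lies between $y_n$ and $y_n^*$, at distance at least $d_n$ from $y_n$.

*Step 3: Clearing reduces the error.* This step adapts the principle that monotonicity and conservation give nonexpansion in the 1-norm [16]. Let $\mu$ be a multiplier of (5), so that each active $y_n'$ minimizes $h_n(z)-\mu z$ on $U_n\cap\operatorname{dom}h_n$.

Suppose that $\mu\ge\lambda$. Then $y_n'$ is at least as large as some minimizer at price $\lambda$. By Step 2, $y_n'\ge y_n^*$ if $e_n\ge0$, and $y_n'\ge y_n+d_n$ if $e_n<0$. Both statements also hold for idle agents. The errors sum to zero, so

$$\|y'-y^*\|_1=2\sum_n[y_n^*-y_n']^+\le\|e\|_1-2\sum_{e_n<0}d_n .$$

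The case $\mu\le\lambda$ is symmetric. In both cases,

$$\|y'-y^*\|_1\le\|e\|_1-2\min\Big\{\sum_{e_n>0}d_n,\ \sum_{e_n<0}d_n\Big\}. \tag{12}$$

*Step 4: Expectation.* Let $C_\pm=\sum_{\pm e_n>0}\rho_n$, and suppose that both are positive. The ratios $\alpha_\pm=\sum_{\pm e_n>0}d_n/C_\pm$ lie in $[0,1]$. The minimum in (12) is therefore at least $\min\{C_+,C_-\}\,\alpha_+\alpha_-$.

By (11), $\alpha_+\alpha_-$ is a fixed convex combination of the variables $\chi_n\chi_m\mathbf 1\{n,k,m,k'\in A\}$ with $e_n>0>e_m$. For a term of positive weight, the sides $k^{\rm b}$ and $k'^{\rm s}$ exist. So does $n^{\rm s}$ if $k\ne n$, and so does $m^{\rm b}$ if $k'\ne m$. In the complete bipartite graph $H$, these sides induce a path or a 4-cycle. Hence $\{n,k,m,k'\}$ is a chain.

It follows that $\mathbb E[\alpha_+\alpha_-]\ge\kappa'$, where $\kappa'=\kappa/K^2$ for single-size bids and $\kappa'=\kappa$ otherwise. Thus

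$$\mathbb E\|y'-y^*\|_1\le\|e\|_1-2\kappa'\min\{C_+,C_-\}. \tag{13}$$

By (12), this also holds if $C_+C_-=0$.

For full bids $2C_\pm=\|e\|_1$, so the right side of (13) is $(1-\kappa)\|e\|_1$. In period $t$ we have $\|e\|_1\le\|y_{t-1}-y^*_{t-1}\|_1+\Delta_t$. Summing over $t$ and using $y_0=y_0^*$ gives

$$\mathbb ED_T\le(1-\kappa)(\mathbb ED_T+V_T).$$

For the other formats $2C_\pm\ge\|e\|_1/2-N\delta$, and the same summation gives

$$\mathbb ED_T\le(1-\kappa'/2)(\mathbb ED_T+V_T)+\kappa'N\delta T.$$

Since $N\delta T\le L$, rearranging proves (9). □
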